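# A SHORT PROOF OF THE REDUCTION THEOREM FOR MARKOVIAN DECISION MODELS WITH INCOMPLETE INFORMATION

Claude

*Autonomous unpublished manuscript*

A Markovian decision model whose state is partly concealed is equivalent to a completely observed model in which posterior distributions serve as states. This article gives a short proof of that theorem in the generality in which Rhenius stated it. The proof includes the construction of the measurable posterior, and it uses neither the martingale convergence theorem nor the Radon–Nikodym theorem.

*AMS 2020 subject classifications.* Primary 90C40; Secondary 28A50.
*Key words and phrases.* Decision model, incomplete information, factorization of transition probabilities.

**0. Introduction.** The replacement of a concealed state by its posterior distribution was worked out for denumerable spaces by Dynkin [8] and by Sawaragi and Yoshikawa [14]. Rhenius [13] proved for general spaces that it leads to an equivalent Markovian model (Theorems 3, 5 and 6 there, Theorem 3 below). See also Yushkevich [17], and the textbook accounts in [3], Chapter 10, and [11], Chapter 4.

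The proof has two parts. The harder part is to find a posterior which is jointly measurable in the prior, the action and the observations. Rhenius quotes this factorization theorem from his dissertation. Versions of it are proved in [3], Proposition 7.27, in [12], Theorem 1.25, and more recently in [1], [4], [5] and [10]. The usual route obtains measurable densities from the martingale convergence theorem, and then fits countably many of them together into a distribution function outside an exceptional set. The other part is the comparison of the rewards. In [13] it takes three passes through the time steps: for integrability, for the plans of the given model, and for the additional plans of the new model.

The present proof is simpler in three respects. First, the martingale convergence theorem is replaced by the identity of Pythagoras, since convergence along a subsequence depending on the parameter is enough. Second, the limit is never shown to be a distribution function, nor corrected to become one. It is monotone, and that suffices to write down a map which simulates the concealed state. Countable additivity and measurability of the posterior are then automatic. Third, an arbitrary plan of the new model is compared directly with a plan of the given model, so that one induction yields all the assertions.

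The individual devices are known. Ratios on refining partitions and the orthogonality of their increments are classical (Doob [7]). Measurably chosen subsequences were used by Stricker and Yor [16]. Upper limits of the ratios occur in the formalization described by Degenne [5], which is the closest to our construction. Simulation by a quantile map is also standard, though it is normally applied after the conditional distribution has been obtained. The induction in Lemma 2 is a form of the usual one of filtering theory; compare Lemma 1 of [13] and Bäuerle and Rieder [2]. The contribution here is the combination, which removes the steps named above. The notation is mostly that of [13], with $X$ in place of $Z'$.

**1. Definitions.** We write p.m. for probability measure and t.p. for transition probability. Products carry the product σ-algebra, and $\lambda$ is Lebesgue measure on $I=[0,1]$. A model with incomplete information

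$$(Z\times X,\ A,\ (D_n),\ (q_n),\ (r_n)) \tag{1}$$

consists of the following objects:

- measurable spaces $Z$, $X$, $A$ of observed states, concealed states and actions;
- sets $D_n(z)\subset A$ of available actions, with $\{(z,a):a\in D_n(z)\}$ measurable;
- a p.m. $q_0$, the law of $(z_1,x_1)$, and t.p.'s $q_n(z_n,x_n,a_n;\cdot)$ which produce $(z_{n+1},x_{n+1})$;
- measurable real rewards $r_n(z_n,x_n,a_n)$.

ASSUMPTIONS. These are the assumptions of [13], Section 1.

(i) The σ-algebra of $Z$ is countably generated.

(ii) $X$ is standard Borel.

(iii) One of the conditions $C^+$, $C^-$ of Section 2 holds.

Nothing is assumed about $A$. We use (ii) in the form that $X$ is measurably isomorphic to a Borel subset of $I$ ([15], Theorem 3.3.13). The theorem of Ionescu Tulcea serves to define the processes. Otherwise only elementary integration theory is needed. Fubini's theorem is understood for t.p.'s, and includes the measurability of integrals which depend on a parameter.

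**2. Plans and total rewards.** Let $h_n=(z_1,a_1,\dots,z_n)$. A plan $\sigma$ is a sequence of t.p.'s $\sigma_n(h_n;\cdot)$ to $A$ which give mass 1 to every measurable set containing $D_n(z_n)$. The set of plans is $\Delta$. Each plan determines a p.m.

$$P_\sigma=q_0\otimes\sigma_1\otimes q_1\otimes\sigma_2\otimes\cdots$$

on $(Z\times X\times A)^{\mathbb N}$. The conditions in (iii) are

$$C^\pm:\qquad \sup_{\sigma\in\Delta}\int\sum_n r_n^\pm\,dP_\sigma<\infty .$$

Under either of them the total reward

$$G_\sigma=\int\sum_n r_n\,dP_\sigma=\int\sum_n r_n^+\,dP_\sigma-\int\sum_n r_n^-\,dP_\sigma$$

exists in $[-\infty,\infty]$. A plan is optimal if it maximizes the total reward.

**3. Construction of the completely observed model.** We shall define a model

$$(Z\times V,\ A,\ (D_n),\ (p_n),\ (s_n)). \tag{2}$$

Its transition law comes from the following lemma.

LEMMA 1. *Let $Z$ and $X\neq\emptyset$ satisfy* (i) *and* (ii). *Let $u_\theta$ be a t.p. from an arbitrary measurable space $\Theta$ to $Z\times X$, with marginal $\bar u_\theta$ on $Z$. Then there is a measurable map $\psi:\Theta\times Z\times I\to X$ such that, for every $\theta$, the image of $\bar u_\theta\otimes\lambda$ under $(z,\xi)\mapsto(z,\psi(\theta,z,\xi))$ is $u_\theta$.*

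PROOF. Take $X$ to be a Borel subset of $I$, and regard $u_\theta$ as a p.m. on $Z\times I$. Fix a sequence of sets generating the σ-algebra of $Z$, and let $\mathcal P_k$ be the finite partition generated by the first $k$ of them. The members of these partitions will be called cells. With $0/0=0$, put

$$H_k(\theta,z,t)=\frac{u_\theta(C\times[0,t])}{\bar u_\theta(C)}\qquad(z\in C\in\mathcal P_k,\ t\in I).$$

This function is jointly measurable, has values in $I$, and is nondecreasing in $t$. Summation over subcells gives

$$\int_C H_l(\theta,z,t)\,\bar u_\theta(dz)=u_\theta(C\times[0,t])\qquad(C\in\mathcal P_k,\ l\ge k). \tag{3}$$

Thus, for fixed $t$, the difference $H_l-H_k$ has integral zero over each $C\in\mathcal P_k$, while $H_k$ is constant on $C$. The two functions are therefore orthogonal in $L^2(\bar u_\theta\otimes\lambda)$. Writing $e_k(\theta)=\|H_k\|^2$ for the squared norm in this space, we have

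$$\|H_l-H_k\|^2=e_l(\theta)-e_k(\theta)\qquad(l\ge k).$$

Hence the measurable functions $e_k$ increase to a limit $e\le1$. Let $k_j(\theta)$ be the least $k\ge j$ with $e(\theta)-e_k(\theta)\le4^{-j}$. It is measurable in $\theta$ and nondecreasing in $j$. Define

$$H(\theta,z,t)=\limsup_{j\to\infty}H_{k_j(\theta)}(\theta,z,t),\qquad \psi(\theta,z,\xi)=\lambda\{t\in I:H(\theta,z,t)<\xi\}.$$

Both functions are jointly measurable, and $H$ is nondecreasing in $t$.

Now fix $\theta$, and let $m$ be the law of $(z,\psi)$ under $\bar u_\theta\otimes\lambda$. Since $\|H_{k_{j+1}}-H_{k_j}\|\le2^{-j}$, the sum $\sum_j|H_{k_{j+1}}-H_{k_j}|$ is integrable, and so $H_{k_j}\to H$ almost everywhere. By Fubini's theorem and dominated convergence, for almost every $t$ equation (3) holds for all cells $C$ with $H$ in place of $H_l$.

Monotonicity of $H$ gives the implications

$$\psi(\theta,z,\xi)<t\ \Longrightarrow\ \xi\le H(\theta,z,t)\ \Longrightarrow\ \psi(\theta,z,\xi)\le t .$$

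Taking the measures of these three events within $C\times I$, we obtain for almost every $t$

$$m(C\times[0,t))\ \le\ u_\theta(C\times[0,t])\ \le\ m(C\times[0,t]).$$

Let such values of $t$ decrease strictly to any $b\in[0,1)$. Then $m$ and $u_\theta$ agree on $C\times[0,b]$. For $b=1$ they agree because both have marginal $\bar u_\theta$. These rectangles, together with $\emptyset$, are closed under intersection and generate the product σ-algebra. Hence $m=u_\theta$.

In particular $\psi\in X$ almost surely for every $\theta$. We may therefore replace the values of $\psi$ outside $X$ by a fixed point of $X$. ∎

The terms of (2) are now defined as follows.

(α) $V$ is the set of p.m.'s on $X$, with the σ-algebra generated by the maps $v\mapsto v(B)$.

(β) For $n\ge1$ and $\theta=(z,v,a)$ put

$$u_n(\theta;\cdot)=\int q_n(z,x,a;\cdot)\,v(dx).$$

For $n=0$ put $u_0=q_0$ and omit the argument $\theta$. Apply Lemma 1 to $u_n$, and let $g_n(\theta,z)\in V$ be the image of $\lambda$ under $\psi(\theta,z,\cdot)$. By Fubini's theorem $g_n$ is a measurable map into $V$, and

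$$u_n(\theta;d(z,x))=\bar u_n(\theta;dz)\,g_n(\theta,z)(dx). \tag{4}$$

This is the factorization quoted in [13]. From here on the $g_n$ may be any measurable maps satisfying (4).

Let $p_n(\theta;\cdot)$ be the image of $\bar u_n(\theta;\cdot)$ under $z\mapsto(z,g_n(\theta,z))$. It is a t.p., and for measurable $\varphi\ge0$ equation (4) gives

$$\int\varphi(z,g_n(\theta,z),x)\,u_n(\theta;d(z,x))=\iint\varphi(z,v,x)\,v(dx)\,p_n(\theta;d(z,v)). \tag{5}$$

(γ) The reward is $s_n=\alpha_n-\beta_n$, where

$$\alpha_n(z,v,a)=\int r_n^+(z,x,a)\,v(dx),\qquad \beta_n(z,v,a)=\int r_n^-(z,x,a)\,v(dx).$$

Thus $s_n=\int r_n\,dv$ whenever this integral exists. If $\alpha_n=\beta_n=\infty$ we put $s_n=0$. That case will turn out to have probability zero under every plan.

Plans for (2) are defined as in Section 2, but with the history $y_n=(z_1,v_1,a_1,\dots,z_n,v_n)$. They form a set $\Gamma\supset\Delta$. For $\Pi\in\Gamma$ put

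$$Q_\Pi=p_0\otimes\Pi_1\otimes p_1\otimes\Pi_2\otimes\cdots,\qquad F_\Pi=\int\sum_n s_n\,dQ_\Pi .$$

The existence of $F_\Pi$ is part of Theorem 3.

**4. Equivalence of the two models.** On the path space of model (1) define

$$v_1=g_0(z_1),\qquad v_{n+1}=g_n(z_n,v_n,a_n,z_{n+1}).$$

Then $y_n$ has a meaning in both models, and in (1) it is a measurable function $y_n(h_n)$ of the observed history. With $\Pi\in\Gamma$ we associate

$$\sigma_n(h_n;\cdot)=\Pi_n(y_n(h_n);\cdot). \tag{6}$$

The available actions depend only on $z_n$, so $\sigma\in\Delta$. If $\Pi\in\Delta$, then $\sigma=\Pi$.

LEMMA 2. *Let $\Pi\in\Gamma$ and let $\sigma$ be given by* (6). *Then for every $n$ and every measurable $\varphi\ge0$,*

$$\int\varphi(y_n,a_n,x_n)\,dP_\sigma=\iint\varphi(y_n,a_n,x)\,v_n(dx)\,dQ_\Pi . \tag{7}$$

PROOF. In both models $a_n$ is drawn from $\Pi_n(y_n;\cdot)$, which does not involve the concealed states. By Fubini's theorem neither side of (7) changes when $\varphi$ is replaced by $\int\varphi(y_n,a,x)\,\Pi_n(y_n;da)$. For each $n$ it is therefore enough to treat functions of $(y_n,x)$ alone.

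For such functions the case $n=1$ is (5) for $u_0$ and $p_0$. Suppose that (7) holds for $n$, and let $\varphi$ be a function of $(y_{n+1},x)$. Write $\theta_n=(z_n,v_n,a_n)$ and

$$\chi(y_n,a_n,z,x)=\varphi(y_n,a_n,z,g_n(\theta_n,z),x).$$

Then

$$\begin{aligned}
\int\varphi(y_{n+1},x_{n+1})\,dP_\sigma
&=\iint\chi(y_n,a_n,z,x)\,q_n(z_n,x_n,a_n;d(z,x))\,dP_\sigma\\
&=\iint\chi(y_n,a_n,z,x)\,u_n(\theta_n;d(z,x))\,dQ_\Pi\\
&=\iiint\varphi(y_n,a_n,z,v,x)\,v(dx)\,p_n(\theta_n;d(z,v))\,dQ_\Pi\\
&=\iint\varphi(y_{n+1},x)\,v_{n+1}(dx)\,dQ_\Pi .
\end{aligned}$$

The first and last equalities hold by the definitions of $P_\sigma$ and $Q_\Pi$. The second is the induction hypothesis, applied to the inner integral, together with the definition of $u_n$. The third is (5). ∎

THEOREM 3 (Rhenius). *Assume* (i)–(iii).

(a) *If $C^+$ holds, then $\sup_{\Pi\in\Gamma}\int\sum_n s_n^+\,dQ_\Pi<\infty$. The same is true of $C^-$ and $s_n^-$. In particular $F_\Pi$ exists for every $\Pi\in\Gamma$.*

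(b) *$F_\Pi=G_\Pi$ for every $\Pi\in\Delta$.*

(c) *For every $\Pi\in\Gamma$, the plan $\sigma\in\Delta$ given by* (6) *satisfies $F_\Pi=F_\sigma=G_\sigma$.*

*Consequently the two models have the same value, and $\Pi$ is optimal in* (2) *if and only if $\sigma$ is optimal in* (1).

PROOF. Take $\varphi=r_n^\pm$ in (7) and sum over $n$:

$$\int\sum_n\alpha_n\,dQ_\Pi=\int\sum_n r_n^+\,dP_\sigma,\qquad \int\sum_n\beta_n\,dQ_\Pi=\int\sum_n r_n^-\,dP_\sigma . \tag{8}$$

Since $s_n^+\le\alpha_n$ and $s_n^-\le\beta_n$, this proves (a).

By (iii), one of the two equations in (8) has finite sides. Hence, $Q_\Pi$-almost surely, the case $\alpha_n=\beta_n=\infty$ never occurs and $\sum s_n=\sum\alpha_n-\sum\beta_n$. Subtraction in (8) gives $F_\Pi=G_\sigma$. For $\Pi\in\Delta$ this is (b), and (b) applied to $\sigma$ completes (c). ∎

**5. Concluding remarks.** The proof of the equivalence is complete. Assumptions (i) and (ii) entered only through Lemma 1, so Theorem 3 holds on arbitrary measurable spaces whenever a factorization (4) is available.

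Rhenius closes with an application (his Theorem 7), for which he refers to the theory of completely observed models. It also follows from Lemma 1, by the known arguments of Derman and Strauch [6] and Feinberg [9].

THEOREM 4. *Suppose in addition that $A$ is standard Borel, that $C^+$ holds, and that $D_n$, $q_n$, $r_n$ do not depend on $z_n$. Then for every $\Pi\in\Gamma$ there is a deterministic plan $d$, consisting of measurable maps $d_n:V\to D_n$, with $F_d\ge F_\Pi$.*

PROOF. Two solutions of (4) agree $\bar u_n(\theta;\cdot)$-almost surely on all sets $[0,t]$ with $t$ rational. So $p_n(\theta;\cdot)$ is determined by $u_n(\theta;\cdot)$ and does not depend on $z_n$. Neither do $\alpha_n$ and $\beta_n$.

The σ-algebra of $V$ is generated by the maps $v\mapsto v([0,t])$ with $t$ rational, and is thus countably generated. The set $D_n$ is standard Borel. Apply Lemma 1, without parameter, to the law of $(v_n,a_n)$ under $Q_\Pi$, and call the resulting map $\psi_n:V\times I\to D_n$.

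Let $\kappa$ be the plan which takes $a_n=\psi_n(v_n,\xi_n)$ with independent uniform $\xi_n$. The law of $(v_n,a_n)$ determines that of $v_{n+1}$, so by induction it is the same under $Q_\kappa$ and $Q_\Pi$. Hence $F_\kappa=F_\Pi$.

For fixed $\xi\in I^{\mathbb N}$ the maps $\psi_n(\cdot,\xi_n)$ form a deterministic plan $d(\xi)$. Fubini's theorem on cylinder sets gives $Q_\kappa=\int Q_{d(\xi)}\,\lambda^{\mathbb N}(d\xi)$, and therefore

$$F_\Pi=\int F_{d(\xi)}\,\lambda^{\mathbb N}(d\xi).$$

The integrand is bounded above by Theorem 3(a), so it is at least $F_\Pi$ for some $\xi$. ∎

The condition on $A$ appears in the introduction of [13], though not in its list of assumptions. It cannot simply be omitted from Theorem 4. Let $Z=A=D_n$ be a subset of $I$ with outer measure 1 and inner measure 0, carrying the trace of the Borel σ-algebra, and let $X=I$. Let $z_1$ be distributed according to the trace of $\lambda$, let $x_1=z_1$, and take $q_n=q_0$. Let the only reward be 1, paid if $a_1=x_1$. The choice $a_1=z_1$ earns 1. On the other hand $v_1=\delta_{z_1}$ almost surely, and for measurable $d_1:V\to A$ the set $\{x\in I:d_1(\delta_x)=x\}$ is a Borel subset of $I$ contained in $A$. It is therefore null, and $d$ earns 0.

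## REFERENCES

[1] BANNAI, K. and KURISAKI, M. (2026). Bayesian filters via the stochastic category. arXiv:2611.03830.

[2] BÄUERLE, N. and RIEDER, U. (2015). Partially observable risk-sensitive Markov decision processes. arXiv:1504.03530.

[3] BERTSEKAS, D. P. and SHREVE, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, New York.

[4] BOGACHEV, V. and MALOFEEV, I. (2019). Kantorovich problems and conditional measures depending on a parameter. arXiv:1904.03642.

[5] DEGENNE, R. (2025). Markov kernels in Mathlib's probability library. arXiv:2510.04070.

[6] DERMAN, C. and STRAUCH, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

[7] DOOB, J. L. (1953). *Stochastic Processes.* Wiley, New York.

[8] DYNKIN, E. B. (1965). Controlled random sequences. *Theor. Probability Appl.* **10** 1–14.

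[9] FEINBERG, E. A. (1982). Nonrandomized Markov and semi-Markov policies in dynamic programming. *Teor. Veroyatnost. i Primenen.* **27** 109–119.

[10] FORRÉ, P. (2021). Transitional conditional independence. arXiv:2104.11547.

[11] HERNÁNDEZ-LERMA, O. (1989). *Adaptive Markov Control Processes.* Springer, New York.

[12] KALLENBERG, O. (2017). *Random Measures, Theory and Applications.* Springer, Cham.

[13] RHENIUS, D. (1974). Incomplete information in Markovian decision models. *Ann. Statist.* **2** 1327–1334.

[14] SAWARAGI, Y. and YOSHIKAWA, T. (1970). Discrete-time Markovian decision processes with incomplete state observation. *Ann. Math. Statist.* **41** 78–86.

[15] SRIVASTAVA, S. M. (1998). *A Course on Borel Sets.* Springer, New York.

[16] STRICKER, C. and YOR, M. (1978). Calcul stochastique dépendant d'un paramètre. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **45** 109–133.

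[17] YUSHKEVICH, A. A. (1976). Reduction of a Markov decision model with incomplete information to a problem with complete information in the case of Borel state and action spaces. *Teor. Veroyatnost. i Primenen.* **21** 152–157.
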